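# A Short Proof of the Equivalence of Data-Driven and Model-Based Observer Conditions for Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the state of a descriptor system can be estimated may be decided from its model or from recorded data. Zhang, Wang, Huang, Sun and Fernando showed that the two tests agree for regular discrete-time systems, under a matching condition and a richness assumption on noise-free data. This paper gives one short proof of both of their equivalence theorems, with and without unknown inputs, under the same assumptions. The cycle of implications is run backwards, and ranks are compared through nested kernels. No rank of a data matrix is computed, and no observer existence theorem is invoked. Stability comes from an elementary extension lemma, proved in full.

## 1 Introduction

An observer reconstructs the state of a system from its known inputs and its outputs. The natural obstruction is a motion that does not decay and leaves no trace in these signals. For state-space systems with unknown inputs, Hautus [1] characterized the existence of observers by rank conditions on the model. Descriptor systems, which combine dynamics with algebraic constraints, have a parallel model-based theory [2, 3, 4].

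Data-driven methods replace the model by a sufficiently rich recorded trajectory, following Willems et al. [5]. Turan and Ferrari-Trecate [6] designed unknown-input observers (UIOs) in this way. Disarò and Valcher [7] proved that, for state-space systems and rich data, the data-based and model-based existence conditions coincide. They later gave a behavioral treatment [8].

Zhang et al. [9, Theorems 2 and 4] extended this equivalence to regular descriptor systems. Their theorems relate (i) the existence of an observer, (ii) a data equation with a stable solution, (iii) a rank test on the data, and (iv) a rank test on the model. Theirs is the only earlier proof known to us. Like the proof in [7], it follows the order (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) ⇒ (i), and its last two steps are costly. For (iii) ⇒ (iv), both data ranks are evaluated by block elimination in Weierstrass coordinates, once without and once with unknown inputs. For (iv) ⇒ (i), the observer is taken from the existence theorems of [3] and [4].

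The contributions of this paper are the following.

1. Under the matching and richness assumptions of [9], we prove both theorems at once, in the order (i) ⇒ (iv) ⇒ (iii) ⇒ (ii) ⇒ (i). In this direction the block eliminations reduce to one substitution in the system equation.
2. We construct the observer directly. The data prescribe its state matrix on a subspace, and a short induction extends it to a stable matrix.
3. We show that the proof also covers the non-regular pencil arising for extended state observers, when the disturbance feedthrough has full column rank and the data satisfy a full row rank condition.

The equivalence itself is due to [9], and the tools are classical (see Remarks 1 and 3). What is new is the route.

Section 2 fixes the setting and proves the extension lemma. Section 3 proves the equivalence. Sections 4 and 5, which the proof does not need, give the application and an example.

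**Notations.** $\mathbb Z_0=\{0,1,2,\dots\}$. We write $rk$, $Ker$ and $Im$ for rank, kernel and image, and $\mathbf{col}\{\cdot\}$ for vertical stacking. A linear map of a finite-dimensional space into itself is *Schur stable* if all its eigenvalues have modulus less than one, or equivalently if its powers tend to zero.

We use the following *factorization rule*. If two linear maps $M,N$ on the same space satisfy $Ker(M)\subseteq Ker(N)$, then $Mg\mapsto Ng$ is a well-defined linear map on $Im(M)$. Extending it by zero on a complement gives $K$ with $N=KM$.

## 2 Preliminaries and stable extensions

The system under study is

$$
Ex(k+1)=Ax(k)+Bu(k)+F\eta(k),\qquad y(k)=Cx(k), \tag{1}
$$

with $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $F\in\mathbb R^{n\times q}$ and $C\in\mathbb R^{p\times n}$. The input $u$ is known and $\eta$ is unknown. We allow $q=0$, in which case $F$ and $\eta$ are absent. A *trajectory* is a real solution of (1) on $\mathbb Z_0$.

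The system is assumed regular, that is, $\det(\lambda E-A)\not\equiv0$. The Weierstrass form [2] then provides real invertible matrices $S,P$ with

$$
SEP=\begin{bmatrix}I_{n_1}&0\\0&R\end{bmatrix},\qquad SAP=\begin{bmatrix}A_1&0\\0&I_{n_2}\end{bmatrix},
$$

where $R$ is nilpotent of index $s$. Put $P^{-1}x=\mathbf{col}\{z_1,z_2\}$, $\tilde u=\mathbf{col}\{u,\eta\}$ and $S[B\ \ F]=\mathbf{col}\{G_1,G_2\}$. Every trajectory satisfies

$$
z_1(k+1)=A_1z_1(k)+G_1\tilde u(k),\qquad z_2(k)=-\sum_{j=0}^{s-1}R^jG_2\tilde u(k+j). \tag{2}
$$

The second formula follows by iterating $z_2(k)=Rz_2(k+1)-G_2\tilde u(k)$. These coordinates are needed because the richness assumption of [9] is stated in them.

**Assumption 1 (Matching condition).**

$$
rk\begin{bmatrix}E&F\\C&0\end{bmatrix}=n+q. \tag{3}
$$

In particular, $F$ has full column rank. This is Assumption 4 of [9], and for $q=0$ it is Assumption 1 of [9].

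**Definition 1.** The recursion

$$
\hat x(k+1)=A_O\hat x(k)+B_O^uu(k)+B_O^yy(k)+N_Oy(k+1) \tag{4}
$$

is an *observer* for (1), called a UIO when $q>0$, if $x(k)-\hat x(k)\to0$ for every trajectory and every $\hat x(0)$.

The data will determine $A_O$ only on a subspace. The next lemma supplies the rest. Real linear maps act on complex vectors through their real and imaginary parts.

**Lemma 1 (Stable extension).** *Let $\mathcal V$ be a subspace of a finite-dimensional real space $\mathcal X$, and let $f:\mathcal V\to\mathcal X$ be linear. Suppose that $fv=\lambda v$, with $v\in\mathcal V+\mathrm i\mathcal V$ and $|\lambda|\ge1$, forces $v=0$. Then $f$ extends to a Schur stable map $\mathcal X\to\mathcal X$.*

**Proof.** We use induction on $\dim\mathcal X$. If $\mathcal V=\mathcal X$, which includes the case $\dim\mathcal X=0$, then $f$ is already Schur stable.

Otherwise $\dim\mathcal V<\dim\mathcal X$. The restriction $f:f^{-1}(\mathcal V)\to\mathcal V$ inherits the hypothesis, so it extends to a Schur stable map $h:\mathcal V\to\mathcal V$. If $a,b\in\mathcal V$ and $a+fb=0$, then $b\in f^{-1}(\mathcal V)$, and hence $a+hb=0$. The factorization rule therefore gives a linear map $\pi:\mathcal X\to\mathcal V$ with

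$$
\pi(a+fb)=a+hb\qquad\text{for all }a,b\in\mathcal V.
$$

Thus $\pi$ is the identity on $\mathcal V$, and $\pi f=h$. Consequently $f\pi$ extends $f$, and $(f\pi)^{k+1}=fh^k\pi\to0$. ∎

**Remark 1.** Lemma 1 is a coordinate-free form of the Hautus detectability criterion [10], with $\mathcal V$ in the role of the kernel of the output map. The link between pole placement and matrix completion appears in [11]. Reduction to a smaller state space is a familiar device in pole assignment and deadbeat control; compare [12, 13]. The proof is included so that none of these results has to be assumed.

## 3 Data-driven observer design with and without unknown inputs

As in [9], the data are an initial segment of a trajectory $(x_d,u_d,\eta_d,y_d)$ of (1), arranged as

$$
\begin{aligned}
X_p&=[x_d(0),\dots,x_d(T-1)],& X_f&=[x_d(1),\dots,x_d(T)],\\
Y_p&=[y_d(0),\dots,y_d(T-1)],& Y_f&=[y_d(1),\dots,y_d(T)],\\
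U_p&=[u_d(0),\dots,u_d(T-1)],& \Gamma_p&=[\eta_d(0),\dots,\eta_d(T-1)].
\end{aligned}
$$

The matrix $\Gamma_p$ is not measured and appears only in the proof. The signals available to the observer are collected in

$$
W=\mathbf{col}\{U_p,Y_p,Y_f\}.
$$

For any trajectory, let $\theta(k)=\mathbf{col}\{z_1(k),\tilde u(k),\dots,\tilde u(k+s)\}$.

**Assumption 2 (Richness).** The matrix $[\theta_d(0),\dots,\theta_d(T-1)]$ has full row rank.

This is the Hankel matrix condition in Assumption 3 of [9], and for $q=0$ it is Assumption 2 of [9].

**Lemma 2 (The data span all transitions).** *Under Assumption 2, for every trajectory and every $k\in\mathbb Z_0$,*

$$
\xi(k):=\mathbf{col}\{x(k),x(k+1),u(k),y(k),y(k+1)\}\in Im\big(\mathbf{col}\{X_p,X_f,W\}\big).
$$

**Proof.** By (2) and $y=Cx$, we have $\xi(k)=\Phi\,\theta(k)$ for a matrix $\Phi$ that depends only on the system. By Assumption 2, $\theta(k)=\sum_{j<T}g_j\theta_d(j)$ for some real numbers $g_j$. Applying $\Phi$ gives $\xi(k)=\sum_{j<T}g_j\xi_d(j)$. ∎

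The following statement is Theorem 4 of [9]. Its case $q=0$ is Theorem 2 of [9].

**Theorem 1 (Equivalence of model-based and data-driven conditions).** *Let (1) be regular, and let Assumptions 1 and 2 hold. Then*

$$
Ker\big(\mathbf{col}\{X_p,U_p,Y_p,Y_f\}\big)\subseteq Ker(X_f), \tag{5}
$$

*and the following statements are equivalent.*

*(i) System (1) has an observer of the form (4).*

*(ii) There are real matrices $\Sigma_{X_p},\Sigma_{U_p},\Sigma_{Y_p},\Sigma_{Y_f}$, with $\Sigma_{X_p}$ Schur stable, such that*

$$
X_f=\Sigma_{X_p}X_p+\Sigma_{U_p}U_p+\Sigma_{Y_p}Y_p+\Sigma_{Y_f}Y_f. \tag{6}
$$

*(iii) For all $\lambda\in\mathbb C$ with $|\lambda|\ge1$,*

$$
rk\begin{bmatrix}\lambda X_p-X_f\\U_p\\Y_p\\Y_f\end{bmatrix}=rk\begin{bmatrix}X_p\\U_p\\Y_f\end{bmatrix}. \tag{7}
$$

*(iv) For all $\lambda\in\mathbb C$ with $|\lambda|\ge1$,*

$$
rk\begin{bmatrix}\lambda E-A&-F\\C&0\end{bmatrix}=n+q. \tag{8}
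$$

**Proof.** Since the data satisfy (1), every $g\in\mathbb C^T$ with $Wg=0$ satisfies

$$
EX_fg=AX_pg+F\Gamma_pg,\qquad CX_pg=0,\qquad CX_fg=0. \tag{9}
$$

If also $X_pg=0$, then the matrix in (3) annihilates $\mathbf{col}\{X_fg,-\Gamma_pg\}$, so $X_fg=0$. This proves (5).

As $Y_p=CX_p$, the right-hand matrix in (7) has kernel $\{g:Wg=0,\ X_pg=0\}$. By (5), this is contained in $\{g:Wg=0,\ X_fg=\lambda X_pg\}$, the kernel of the left-hand matrix. The ranks agree exactly when these nested kernels coincide. Hence (iii) is equivalent to

$$
Wg=0,\quad X_fg=\lambda X_pg,\quad |\lambda|\ge1\quad\Longrightarrow\quad X_pg=0\qquad(g\in\mathbb C^T). \tag{10}
$$

*(i) ⇒ (iv).* Let $(\lambda E-A)v=Fw$ and $Cv=0$, with $|\lambda|\ge1$. The real and imaginary parts of $(x(k),\eta(k))=(\lambda^kv,\lambda^kw)$ are trajectories with $u=0$ and $y=0$. Along both, the observer started at $\hat x(0)=0$ stays at zero. Hence $\lambda^kv\to0$, so $v=0$. Then $Fw=0$, so $w=0$.

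*(iv) ⇒ (iii).* Let $g$ and $\lambda$ satisfy the premise of (10). Substituting $X_fg=\lambda X_pg$ in (9) shows that the matrix in (8) annihilates $\mathbf{col}\{X_pg,\Gamma_pg\}$. Hence $X_pg=0$.

*(iii) ⇒ (ii).* By (5), the rule $f(X_pg)=X_fg$, for real $g\in Ker(W)$, defines a linear map from $\mathcal V=X_pKer(W)\subseteq\mathbb R^n$ to $\mathbb R^n$. Condition (10) is exactly the hypothesis of Lemma 1 for $f$. Let $\Sigma_{X_p}$ be a Schur stable extension of $f$. Then $X_f-\Sigma_{X_p}X_p$ vanishes on $Ker(W)$, so it equals $KW$ for a real matrix $K$. Writing $K=[\Sigma_{U_p}\ \ \Sigma_{Y_p}\ \ \Sigma_{Y_f}]$ gives (6).

*(ii) ⇒ (i).* By Lemma 2, relation (6) passes from the data to every trajectory:

$$
x(k+1)=\Sigma_{X_p}x(k)+\Sigma_{U_p}u(k)+\Sigma_{Y_p}y(k)+\Sigma_{Y_f}y(k+1).
$$

Take $(A_O,B_O^u,B_O^y,N_O)=(\Sigma_{X_p},\Sigma_{U_p},\Sigma_{Y_p},\Sigma_{Y_f})$ in (4). The error $e=x-\hat x$ then obeys $e(k+1)=\Sigma_{X_p}e(k)$, so it tends to zero. ∎

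**Remark 2 (The term "detectable").** For $q=0$, statement (iv) is worded in [9] as detectability: for some real $L$, all roots of $\det(\lambda E-A-LC)$ lie in the open unit disc. There it is identified with (8) by reference to [3]. This identification also follows from Lemma 1.

A vector annihilated by $\lambda E-A$ and $C$ is annihilated by $\lambda E-A-LC$, so detectability implies (iv). Conversely, assume (iv) and write $CP=[C_1\ \ C_2]$. If $A_1v=\lambda v$ and $C_1v=0$, then $P\,\mathbf{col}\{v,0\}$ lies in the kernel of the matrix in (8). So Lemma 1 applies to the restriction of $A_1$ to $Ker(C_1)$. By the factorization rule, the stable extension has the form $A_1+L_1C_1$. For $L=S^{-1}\mathbf{col}\{L_1,0\}$, the matrix $S(\lambda E-A-LC)P$ is block triangular, with diagonal blocks $\lambda I-A_1-L_1C_1$ and $\lambda R-I$. Both are invertible for $|\lambda|\ge1$.

**Remark 3 (Sources of the steps).** Lemma 2 and (ii) ⇒ (i) are the usual arguments of [6, 7, 9]. Testing an observer on exponential trajectories is classical; compare [1]. The step (iii) ⇒ (ii) has a model-based counterpart in Darouach's work on functional observers [14], where a rank condition of the same shape is converted, through generalized inverses, into detectability of an auxiliary pair. Related auxiliary pairs are built from data in [8, Remark 13] and [9, Remark 5]. Working with the partial map $f$ avoids them.

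**Remark 4 (The notion of observer).** Some authors also require an observer to reproduce $x$ exactly when correctly initialized [8]. The step (i) ⇒ (ii) in [9] uses this property, which convergence alone does not imply (see Example 1). The proof above covers both conventions: it uses only convergence in (i) ⇒ (iv), and the observer built in (ii) ⇒ (i) has the stronger property.

## 4 Application to extended state observers

Regularity and Assumption 2 enter the proof of Theorem 1 only through Lemma 2. This is useful for the plant

$$
x(k+1)=A_0x(k)+B_0u(k)+E_0d(k),\qquad y(k)=C_0x(k)+F_0d(k),
$$

whose disturbance $d(k)\in\mathbb R^r$, $r\ge1$, is to be estimated along with $x(k)$. Following [9, Section 5], the vector $\tilde x=\mathbf{col}\{x,d\}$ obeys (1) with $q=0$ and

$$
E=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\quad A=\begin{bmatrix}A_0&E_0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad C=[C_0\ \ F_0].
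$$

The pencil $\lambda E-A$ has zero rows, so it is not regular and Theorem 1 does not apply as stated. Its proof still does. Form $X_p,X_f$ from $\tilde x_d$, and let $D_f=[d_d(1),\dots,d_d(T)]$.

**Corollary 1 (Extended state observers).** *Suppose that $F_0$ has full column rank and $\mathbf{col}\{X_p,U_p,D_f\}$ has full row rank. Then each of (i), (ii) and (iii) for the augmented system is equivalent to*

$$
rk\begin{bmatrix}\lambda I_n-A_0&-E_0\\C_0&F_0\end{bmatrix}=n+r\qquad\text{for all }\lambda\in\mathbb C,\ |\lambda|\ge1.
$$

**Proof.** Assumption 1 holds because $F_0$ has full column rank. The vector $\xi(k)$ of the augmented system is a fixed linear function of $\mathbf{col}\{\tilde x(k),u(k),d(k+1)\}$. With this vector in place of $\theta(k)$, the proof of Lemma 2 is unchanged, and therefore so is the proof of Theorem 1. Deleting the zero rows in (8) gives the stated condition. ∎

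## 5 Numerical example

**Example 1.** Take $q=0$ and the system

$$
x_1(k+1)=\alpha x_1(k),\qquad 0=x_2(k)-u(k),\qquad y(k)=x_2(k).
$$

It satisfies Assumption 1, with $z_1=x_1$ and $s=1$. The experiment with $T=3$, $x_{1d}(0)=1$ and $u_d=(0,0,1,0)$ satisfies Assumption 2. It gives

$$
X_p=\begin{bmatrix}1&\alpha&\alpha^2\\0&0&1\end{bmatrix},\quad X_f=\begin{bmatrix}\alpha&\alpha^2&\alpha^3\\0&1&0\end{bmatrix},\quad U_p=Y_p=[0\ \ 0\ \ 1],\quad Y_f=[0\ \ 1\ \ 0].
$$

Here $Ker(W)$ is spanned by $\mathbf{col}\{1,0,0\}$, and $f$ is multiplication by $\alpha$ on the first coordinate axis. Thus (10) holds exactly when $|\alpha|<1$. In that case $\Sigma_{X_p}=\mathrm{diag}(\alpha,0)$ is a stable extension, and $X_f-\Sigma_{X_p}X_p=\mathbf{col}\{0,1\}\,Y_f$. The resulting observer is

$$
\hat x(k+1)=\mathbf{col}\{\alpha\hat x_1(k),\,y(k+1)\}.
$$

For $0<|\alpha|<1$, the recursion $\hat x(k+1)=\mathbf{col}\{0,y(k+1)\}$ also satisfies Definition 1, but its matrices do not solve (6). This is the distinction made in Remark 4.

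## 6 Conclusion

For regular descriptor systems satisfying the matching and richness assumptions, both equivalence theorems of [9] come down to one partial linear map, $X_pg\mapsto X_fg$ for $g\in Ker(W)$. The data rank test says that this map has no eigenvalue on or outside the unit circle. Any Schur stable extension of it is the state matrix of an observer.
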